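# Optimal Sampling with Ordering Guarantees: A Union Bound over Only the Noisy Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A bar chart of $k$ group averages can be drawn from a sample, provided the bars come out in the right order. For values in $[0,c]$, Kim et al. guarantee this with probability $1-\delta$ using about $(c^2/\eta_i^2)\log(k/\delta)$ samples from group $i$, where $\eta_i$ is the distance from its average to the nearest other average. We replace $c^2/\eta_i^2$ by a variance-dependent cost $w_i$, and $k$ by $\min\{K,\sum_j w_j/w_i\}$. Here $K\le k$ is an effective number of noisy groups, which can stay bounded as $k$ grows. The iterated-logarithm overhead is paid for one group only. The algorithm knows none of these parameters. We prove lower bounds that match each part of the bound up to absolute constants.

## 1 Introduction

Suppose an analyst charts the query

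`SELECT PLAN, AVG(BILL) FROM CUSTOMERS GROUP BY PLAN`

and wants every comparison between two bars to be right. Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld [1] showed that their algorithm IFocus achieves this with probability $1-\delta$ after

$$O\Big(\sum_{i=1}^k \frac{c^2}{\eta_i^2}\Big(\log\frac k\delta+\log\log\frac c{\eta_i}\Big)\Big)\tag{1}$$

samples. The factor $\log k$ comes from making all $k$ confidence intervals valid at once.

Bills within a plan may be nearly constant, and one would hope to profit from that. Variance-sensitive intervals help, but they keep the $\log k$. To see the difficulty, take a plan whose bills are constant except for an $\eta/c$ fraction of very large ones. After $Lc/\eta$ samples it still looks constant with probability about $e^{-L}$, and its bar is then misplaced by about $\eta$. Any plan that looks constant could be of this kind. If only $m$ plans really are, then $L=\log(m/\delta)$ is enough. But the algorithm does not know $m$, and it must be correct whatever $m$ is.

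We give an algorithm, IVerify, that adapts to this number. Let $\sigma_i^2$ be the variance of group $i$, let $w_i=\sigma_i^2/\eta_i^2+c/\eta_i$, and let $H=\sum_i w_i$. The algorithm has three properties.

1. It is *correct* with probability $1-\delta$ on every input.
2. It is *cheaper*. With probability $1-\delta$, and also in expectation, it draws
$$O\Big(\sum_{i=1}^k w_i\log\frac{\min\{K,\,H/w_i\}}{\delta}\;+\;\max_i\, w_i\log\log\Big(e^e+\frac{\sigma_i^2}{c\eta_i}\Big)\Big)\tag{2}$$
samples, where $K\le k$ is defined in Section 2.2. This never exceeds (1) by more than a constant factor.
3. It is *optimal*. The part $H\log(1/\delta)$ is necessary on every input. The whole sum is the minimax cost over inputs with comparable parameters. The last term is necessary, for two groups, along a sequence of gaps.

**Example.** Let $c=1$ and let the averages be spaced $1/(2k)$ apart. Suppose $m\ge1$ groups have variance at most $1/k$, and the others have variance at most $1/(k\log k)$. The bounds have the following orders.

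| Method | Samples |
|---|---|
| IFocus | $k^3\log(k/\delta)$ |
| Empirical Bernstein intervals, with the best split of $\delta$ among the groups | $k^2\log(k/\delta)$ |
| IVerify | $k^2\log(m/\delta)$ |

The costs $w_i$, the split of $\delta$ in proportion to cost, and the single iterated logarithm all have precedents in best-arm identification [2–5]. Even together they give only the second row. The main new feature of (2) is the cap $K$. Section 4 gives a fuller comparison.

## 2 Formal Problem Description

### 2.1 Setting

An input $S$ consists of $k\ge2$ groups $S_1,\dots,S_k$. Each is a distribution on $[0,c]$ from which we can draw independent samples at unit cost. A finite table is a special case (Section 3.6). Group $i$ has average $\mu_i$ and variance $\sigma_i^2$. The averages are distinct, and $\eta_i=\min_{j\ne i}|\mu_i-\mu_j|$.

Logarithms are natural and implied constants are absolute. We take $\delta\le1/8$; for larger $\delta$, run the algorithm with $1/8$.

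### 2.2 Characterizing Performance

Define
$$w_i=\frac{\sigma_i^2+c\eta_i}{\eta_i^2},\qquad H=\sum_i w_i,\qquad \theta_i=\frac{\sigma_i^2}{\sigma_i^2+c\eta_i}.$$
Thus $\theta_i$ is the share of $w_i$ that is due to variance. The *effective number of noisy groups* is the smallest real $K\ge1$ such that
$$\sum_{i:\,\theta_i>0}K^{-1/\theta_i}\le1.\tag{3}$$
Always $K\le k$. If all but $m$ groups have $\theta_i\le2/\log k$, as in the example, then $K\le\max\{2m,e^4\}$. We abbreviate
$$\Psi=\sum_i w_i\log\min\{K,H/w_i\},\qquad \Phi=\Psi+H\log\frac1\delta,$$
$$\Lambda=\max_i\, w_i\log\log\Big(e^e+\frac{\sigma_i^2}{c\eta_i}\Big).$$
The bound (2) is then $O(\Phi+\Lambda)$.

### 2.3 Formal Problem

An algorithm is *$\delta$-correct* if, on every input, it returns wrongly ordered estimates with probability at most $\delta$.

**Problem (AVG-Order [1]).** Given $k$, $c$ and $\delta$, find a $\delta$-correct algorithm that returns estimates $\nu_1,\dots,\nu_k$ after as few samples as possible.

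## 3 The Algorithm and Its Analysis

Section 3.1 presents the algorithm. Sections 3.2–3.4 treat its correctness, sample complexity and running time, and Section 3.5 proves the lower bounds. From now on we rescale so that $c=1$, and write $v_i=\sigma_i^2$.

### 3.1 The IVerify Algorithm

The algorithm works in *stages*. A stage has a budget $T$, which is a power of two, and an integer confidence parameter $y\ge20$. It makes up to two *passes*, each with fresh samples.

A *checkpoint* is a power of two $N\le T$. For a given group, let $\nu(N)$ and $V(N)$ be the mean and the unbiased sample variance of its first $N$ samples in the pass. For a *level* $L\ge y$, put
$$x(N)=y+2\log\frac TN,\qquad \varepsilon(N,L)=11\sqrt{\frac{V(N)\,x(N)}N}+\frac{65\min\{L,x(N)\}}N,$$
except that $\varepsilon(N,L)=\infty$ if $N<8x(N)$. The group's *level-$L$ interval* is $[\nu(N)-\varepsilon(N,L),\,\nu(N)+\varepsilon(N,L)]$, where $N$ is the last checkpoint it has reached. Before its first sample, the interval is $\mathbb R$. A *round* draws one sample from each of two groups.

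**Algorithm IVerify.** Set $y\leftarrow y_0=\lceil2\log(1/\delta)\rceil+20$. For $T=2,4,8,\dots$, do the following.

1. **Proposal pass.** Set $L\leftarrow y$ and repeat:
   - If the level-$L$ intervals are pairwise disjoint, store their centers as this stage's *proposal*, replacing any earlier one. End the pass if $L\ge y+2\log T$, and otherwise increase $L$ by one.
   - If they are not, end the pass if it has used $T$ rounds. Otherwise spend a round on two groups whose intervals meet.
2. **Verification pass**, run only if the stage has a proposal. Call two consecutive groups of the proposal *settled* if their level-$y$ intervals are disjoint and lie in the proposed order. While some such pair is unsettled and fewer than $T$ rounds have been used, spend a round on it. If all pairs are then settled, return the proposal. Otherwise set $y\leftarrow y+1$.

**Discussion.** Correctness rests on the verification pass alone. It needs no union bound over groups, because a wrong proposal contains a particular wrong pair. The proposal pass raises $L$ as far as the budget allows, so it reaches the level $\Theta(y+\log K)$ without knowing $K$. Finally, $y$ grows only after a failed verification. When many groups are hard, a small increase in $y$ makes premature proposals very unlikely. This is why only one group pays an iterated logarithm.

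### 3.2 Proof of Correctness

The proof has three steps:

- **Step 1** collects concentration inequalities.
- **Step 2** bounds the chance that one group's interval fails.
- **Step 3** applies this bound to one wrong pair.

We imagine that each pass draws $T$ samples per group in advance. All quantities are then defined at all checkpoints, and they are independent across groups. Probabilities about a pass are conditional on everything before it.

For one group with mean $\mu$ and variance $v$, write
$$d(N)=|\nu(N)-\mu|,\qquad \xi_l=X_l-\mu,\qquad Q(N)=\sum_{l\le N}\xi_l^2,$$
where $X_1,X_2,\dots$ are its samples.

**Step 1.** Bernstein's inequality gives
$$\Pr[d_i(N)\ge\eta_i/4]\le2e^{-N/(32w_i)}.\tag{4}$$
If $Y_1,Y_2,\dots\in[0,1]$ are adapted and their conditional means always sum to at most $a$, then $e^Y\le1+2Y$ gives
$$\Pr\Big[\sum_lY_l\ge2a+z\Big]\le e^{-z}.\tag{5}$$

**Lemma 1.** *For even $N$ and $0<z\le N/8$,*

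*(a) $\Pr[V<v/2]\le e^{-Nv/8}$;*

*(b) $\Pr\big[d+\sqrt{v/N}>4\sqrt{z(V+3v)/N}\big]\le3e^{-z}$.*

*Proof.* We may assume $v>0$.

(a) The quantity $NV$ is the average, over all pairings of the samples, of the sum of $(X_a-X_b)^2$ over the pairs. Each such sum has $N/2$ independent terms in $[0,1]$ and mean $Nv$. By Jensen's inequality its Chernoff bound also holds for $NV$, as in [17].

(b) We use the standard mixture argument [18, 19]. For real $u$,
$$e^{u-u^2/2}\le(1-u+u^2/2)^{-1}\le1+u+u^2/2.$$
Hence $\mathbb E\exp\big(\lambda\sum_l\xi_l-\lambda^2(Q+Nv)/2\big)\le1$ for all $\lambda$. Average over a centered Gaussian $\lambda$ of variance $1/(2Nv)$, and put $W=Q+3Nv$. This gives
$$\mathbb E\Big[\sqrt{2Nv/W}\;e^{N^2d^2/(2W)}\Big]\le1.$$
Since $\mathbb EW=4Nv$, Cauchy–Schwarz yields $\mathbb E\,e^{N^2d^2/(4W)}\le2^{1/4}$. So $N^2d^2\le4zW$ with probability at least $1-2e^{-z}$.

Because $Q=(N-1)V+Nd^2$ and $4z\le N/2$, this inequality implies $d^2\le8z(V+3v)/N$. For $z\ge1$ the claim follows from $\sqrt8+1/\sqrt3<4$. For $z<1$ it is trivial. ∎

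**Step 2.** The next lemma shows that a low-variance group is much less likely to miss by a margin $\gamma$ than its level suggests.

**Lemma 2.** *Let $\gamma\ge0$ and $s=Nv/(64L)$. Then*
$$\Pr\Big[d+\sqrt{v/N}+1/N>\varepsilon(N,L)+\gamma\Big]\le6e^{-x(N)}+3e^{-L(s+1/s)-2L\gamma/v}.$$
*If $v=0$, the probability is zero.*

*Proof.* Assume $v>0$ and $x=x(N)\le N/8$, since otherwise the event is empty. Put $\ell=\min\{L,x\}$ and $g=64\ell/N+\gamma$. The event implies
$$d+\sqrt{v/N}>11\sqrt{Vx/N}+g.$$

If $V\ge v/2$, then $4\sqrt{V+3v}\le11\sqrt V$. By Lemma 1(b) with $z=x$, this case has probability at most $3e^{-x}$.

If $V<v/2$, apply Lemma 1(b) with $z=\min\{N/8,\,Ng^2/(56v)\}$. This case has probability at most $3e^{-z}$, which is at most $3e^{-x}$ when $z=N/8$. Otherwise we also use Lemma 1(a), and get the bound $3e^{-E}$ with
$$E=\max\Big\{\frac{Nv}8,\frac{Ng^2}{56v}\Big\}\ge\frac{N}{64}\Big(v+\frac{g^2}v\Big)\ge\frac{Nv}{64}+\frac{64\ell^2}{Nv}+\frac{2\ell\gamma}v.$$
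If $\ell=x$, then $E\ge2x$. If $\ell=L$, the right side is the exponent in the statement. ∎

We will use three sums over checkpoints, with $s$ as in Lemma 2 and $a>0$:
$$\sum_Ne^{-x(N)}\le\tfrac43e^{-y},\qquad\sum_Ne^{-L(s+1/s)}\le3e^{-L},\qquad\sum_NNe^{-N/a}\le2a.\tag{6}$$
The first is geometric. The second follows from $L(s+1/s)\ge L+\max\{s,1/s\}-1$ and $2\sum_{j\ge0}e^{1-2^j}<3$. The third follows from $Ne^{-N/a}\le2\int_{N/2}^Ne^{-t/a}dt$.

Call a group *sound* in a pass if
$$d(N)+\sqrt{v/N}+1/N\le\varepsilon(N,y)\quad\text{at every checkpoint }N.$$
By Lemma 2 with $\gamma=0$ and (6), a group is unsound with probability at most $17e^{-y}$.

**Step 3.**

> **Theorem 1 (Correct Ordering).** IVerify returns a wrong order with probability at most $\delta/4$.

*Proof.* A wrong proposal has two consecutive groups in the wrong order. Fix them before the verification pass begins. If both are sound in that pass, their intervals contain their averages, so they are never settled. Each value of $y$ is used in at most one verification pass. The total error is therefore at most $\sum_{y\ge y_0}34e^{-y}\le\delta/4$. ∎

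### 3.3 Sample Complexity of IVerify

> **Theorem 2 (Sample Complexity).** With probability at least $1-\delta$, IVerify returns correctly ordered estimates after $O(\Phi+\Lambda)$ samples. Its expected number of samples is also $O(\Phi+\Lambda)$.

Lemmas 3–5 show that a stage with a large enough budget succeeds. Lemma 6 shows that $y$ is still small when such a stage arrives. In Lemmas 3 and 4 we fix a pass with $T\ge H$, and put
$$L^*=2y+\lceil2\log K\rceil.$$

**Lemma 3.** *With probability at least $1-521e^{-y/2}$, every group $i$ and checkpoint $N$ satisfy $d_i(N)\le\varepsilon_i(N,L^*)+\eta_i/4$.*

*Proof.* Groups with $v_i=0$ never fail. For the others, Lemma 2 and (4) bound the failure probability at $N$ by
$$\min\{6e^{-x(N)},\,2e^{-N/(32w_i)}\}+3e^{-L^*(s+1/s)-L^*\eta_i/(2v_i)}.$$
The minimum is at most the geometric mean, hence at most $4e^{-y/2}(N/T)e^{-N/(64w_i)}$. By (6), its sum over $N$ and $i$ is at most $512e^{-y/2}H/T$.

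Since $1/\theta_i=1+\eta_i/v_i$, the second term sums over $N$ to at most
$$9e^{-L^*/(2\theta_i)}\le9e^{-y}K^{-1/\theta_i}.$$
By (3), the sum of these over $i$ is at most $9e^{-y}$. ∎

Call group $i$ *needy* at checkpoint $N$ if $\varepsilon_i(N,L^*)\ge\eta_i/4$ or $d_i(N)\ge\eta_i/4$. A group with no samples is also needy.

If neither of two groups is currently needy, their intervals at any level $L\le L^*$ are disjoint and correctly ordered. A group receives at most $N$ samples while its last checkpoint is $N$. So at most $R=\sum_iR_i$ rounds of a pass involve a needy group, where
$$R_i=1+\sum_NN\cdot\mathbf 1[i\text{ is needy at }N].$$

**Lemma 4.** *Let $\bar y=y+2\log(T/H)$. With probability at least $1-2e^{-y}$, we have $R=O(\Psi+H\bar y)$.*

*Proof.* Put $h_i=\log(H/w_i)$ and $x_i=\bar y+2h_i$, so that $x(N)\le x_i$ for $N\ge w_i$. With $D=8\cdot88^2$, let
$$N_i^0=D\big(w_i\min\{L^*,x_i\}+\theta_iw_ix_i+y+2\log T\big),\qquad N_i^1=Dw_ix_i.$$

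*Checkpoints below $N_i^0$.* These contribute at most $2\sum_iN_i^0$ to $R$. We bound the three parts of this sum.

First, $\sum_iw_i\min\{L^*,x_i\}=O(\Psi+H\bar y)$ by the definition of $L^*$.

Second, for $\theta_i>0$, apply $w\log(a/w)\le a$ with $w=w_i$ and $a=HK^{-1/\theta_i}$. This gives $\theta_iw_ih_i\le w_i\log K+HK^{-1/\theta_i}$. Also $\theta_iw_ih_i\le w_ih_i$. So (3) yields
$$\sum_i\theta_iw_ix_i\le H\bar y+2\Psi+2H.\tag{7}$$

Third, $\sum_i\eta_i\le2$, so Cauchy–Schwarz gives $k^2\le2H$. Hence
$$k(y+2\log T)=k\bar y+2k\log H=O(H\bar y).$$

*Larger checkpoints.* Fix $i$, drop the index, and let $N\ge N^0$. Then $\varepsilon(N,L^*)$ is finite and its second term is at most $\eta/8$. Put $A=Dx_i/(4\eta^2)$ and $t=N^2/A$, and note that $t\ge4Nv$. Since $Q\ge NV/2$, the group can be needy at $N$ only if
$$Q(N)\ge t\quad\text{or}\quad d(N)\ge\eta/4.$$

Suppose that also $N\ge N^1$. Then $t/2\ge2Nw\eta^2\ge2N/w$, and (5) gives $\Pr[Q\ge t]\le e^{-t/2}$. Together with (4), this shows that the group is needy at $N$ with probability at most $3e^{-N/(32w)}$. The sum over these $N$ is at most $e^{-x_i}\le e^{-y}w/H$. So with probability at least $1-e^{-y}$, no group is needy at any such checkpoint.

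It remains to bound $Y_i$, the contribution to $R_i$ of the checkpoints $N^0\le N<N^1$. The event $Q\ge t$ is unchanged if each $\xi_l^2$ is truncated at $t$. Chebyshev's inequality then gives
$$\Pr[Q(N)\ge t]\le4N\,\mathbb E\min\{1,A^2\xi_1^4/N^4\}.$$
For $a\ge0$ we have $\sum_NN^2\min\{1,a^2/N^4\}\le8a/3$. Taking $a=A\xi_1^2$ and using (4) and (6),
$$\mathbb EY_i\le11Av+128w=O(\theta_iw_ix_i+w_i).$$
Moreover $Y_i\le2N^1$ and $w_ih_i\le H/e$. So the independent variables $(Y_i-2Dw_i\bar y)_+$ lie in $[0,2DH]$. By (5), with probability at least $1-e^{-y}$,
$$\sum_iY_i\le2DH\bar y+2\sum_i\mathbb EY_i+2DHy.$$
By (7), this is $O(\Psi+H\bar y)$. ∎

**Lemma 5.** *There is an absolute constant $C_1$ such that a stage with $T\ge C_1(\Psi+Hy)$ returns the correct order with probability at least $1-\delta/4$.*

*Proof.* For large $C_1$, the bound of Lemma 4 is less than $T$. Assume the events of Lemmas 3 and 4 in the proposal pass, and the event of Lemma 4 in the verification pass. They fail with total probability at most $525e^{-y/2}\le\delta/4$.

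Every proposal round at a level $L\le L^*$ involves a needy group, so the budget cannot run out at such a level. The final proposal is therefore stored at a level that is at least $L^*$ or at least $y+2\log T$. In either case its intervals contain the level-$L^*$ intervals.

By Lemma 3, the interval of group $i$ then has a point within $\eta_i/4$ of $\mu_i$. The intervals are disjoint, so the proposal is correctly ordered. Consequently every verification round involves a needy group, and all pairs are settled within the budget. ∎

For the next lemma and for the lower bounds, consider the $k-1$ *adjacent pairs* $p=\{i,j\}$ of the true order. Put
$$\Delta_p=|\mu_i-\mu_j|,\qquad v_p=v_i+v_j,\qquad u_p=\frac{v_p+\Delta_p}{\Delta_p^2},\qquad U=\sum_pu_p.$$
We have $u_p\le w_i+w_j$. We also have $w_i\le u_p$ if $i\in p$ and $\Delta_p=\eta_i$. Hence $H/2\le U\le2H$. Taking alternate pairs splits the adjacent pairs into two families, each consisting of disjoint pairs.

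Call a stage *early* if $T\le U/16$. Let $y^\circ$ be the value of $y$ after the early stages, or at termination if that comes first.

**Lemma 6.** *We have $Hy^\circ=O(H\log(1/\delta)+\Lambda+H\zeta)$ for a random variable $\zeta\ge0$ with $\Pr[\zeta>z]\le e^{-z}$.*

*Proof.* It suffices to count the early stages that make a proposal. When a proposal is made, the level-$y$ intervals are disjoint at checkpoints $N_i$ with $\sum_iN_i\le2T$. If both groups of $p=\{i,j\}$ are sound, disjointness forces
$$\sqrt{v_i/N_i}+1/N_i+\sqrt{v_j/N_j}+1/N_j<\Delta_p,\quad\text{and so}\quad N_i+N_j>u_p/2.\tag{8}$$
Let $*$ denote the pair with the largest $u_p$. Put
$$\kappa=U/u_*,\qquad r=v_*/\Delta_*,\qquad T_*=\min\{1/v_*,\,u_*/4\}.$$

*Stages with $T<T_*$.* By (8), a proposal requires a group of the pair $*$ to be unsound. Here $\sqrt{v/N}\le1/N$, so that group has $d(N)>63/N$ at some checkpoint. Chebyshev's inequality, summed over checkpoints and both groups, bounds the probability by $Tv_*$. These bounds sum to at most $2$.

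*Stages with $T_*\le T\le U/16$.* Since $u_*v_*=r^2+r$, there are at most
$$J=1+\log_2\big(\kappa\max\{4,r^2+r\}\big)$$
such stages. Choose a family $M$ of disjoint adjacent pairs with $\sum_Mu_p\ge U/2$. Let $B_p$ indicate that $p$ contains an unsound group. By (8), a proposal requires
$$\sum_Mu_pB_p\ge U/2-4T\ge U/4.$$
The $B_p$ are independent, with means at most $34e^{-y}\le e^{-y/2}$. By convexity, $\mathbb E\exp\big(yu_pB_p/(2u_*)\big)\le e^{u_p/u_*}$. So a proposal has probability at most
$$e^{\kappa-y\kappa/8}\le e^{-y\kappa/16}.$$
This is at most $1/J$ once $y\ge y_1:=16(\log J)/\kappa$.

At most $y_1+1$ proposals occur while $y<y_1$. The conditional probabilities of the other early proposals sum to at most $3$. By (5),
$$y^\circ\le y_0+y_1+7+\zeta.$$
Finally,
$$Hy_1\le32u_*\log J=O\big(u_*\log\kappa+u_*\log\log(e^e+r)\big)=O(H+\Lambda).$$
The last step uses $u_*\log\kappa\le U$. It also uses $u_*\le2w_i$ and $r\le2v_i/\eta_i$, where $i$ is the member of the pair $*$ with the larger variance. ∎

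*Proof of Theorem 2.* Condition on the early stages. At any later stage, $y\le y^\circ+1+\log_2(32T/H)$. Let $T_1$ be the least power of two above $C_2(\Psi+Hy^\circ)$. For a large absolute constant $C_2$, Lemma 5 applies to every stage with $T\ge T_1$.

The stages up to budget $T$ draw at most $8T$ samples in total. So the algorithm draws more than $8\cdot2^jT_1$ samples with conditional probability at most $(\delta/4)^{j+1}$, for each $j\ge0$.

By Lemma 6, $T_1=O(\Phi+\Lambda+H\zeta)$. Since $\mathbb E\zeta\le1$, the bound in expectation follows. The high-probability statement follows from the case $j=0$, from $\Pr[\zeta>\log(4/\delta)]\le\delta/4$, and from Theorem 1. ∎

### 3.4 Computational Complexity

Keep the groups in a search tree ordered by center. If any two intervals meet, then two consecutive ones do, so it suffices to maintain a list of the consecutive pairs that meet. The verification pass likewise maintains its unsettled pairs.

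A pass has $O(k\log T)$ checkpoint updates, each costing $O(\log k)$. It has $O(\log T)$ level changes, each costing $O(k)$. The stages up to a budget $T\ge H$ thus take time $O(T+k\log k\log^2T)$. This is $O(T)$, because $k^2\le2H$.

> **Theorem 3.** The bounds of Theorem 2 also hold for the number of arithmetic operations.

### 3.5 Lower Bounds on Sample Complexity

Let $\mathcal N(S)$ be the class of $k$-group inputs $S'$ whose parameters satisfy
$$\eta_i'\ge\eta_i/3\quad\text{and}\quad v_i'\le2v_i+4\eta_i'\quad\text{for all }i,\qquad K'\le8K^3.$$
The class contains $S$, and its members have $w_i'\le18w_i$. The function $u\log(1+H/u)$ increases in both $u$ and $H$. It follows that $\Phi(S')=O(\Phi(S))$ throughout the class.

> **Theorem 4 (Lower Bound).** Consider any $\delta$-correct algorithm. It may be designed with knowledge of $S$ in (a) and (b), and of $S_1$ in (c).
>
> (a) On every input $S$, it draws $\Omega(H\log(1/\delta))$ samples with probability at least $1/4$.
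>
> (b) For every $S$, there is an input in $\mathcal N(S)$ on which it draws $\Omega(\Phi(S))$ samples with probability at least $1/4$.
>
> (c) For every nonconstant $S_1$, there are inputs $(S_1,S_2)$ with arbitrarily small gap on which it draws $\Omega(\Lambda)$ samples with probability at least $1/4$.

We use the change-of-measure inequality of [20, Lemma 1]. For a run of bounded length that takes $m_i$ samples from group $i$, and an event $\mathcal E$ determined by that run,
$$\sum_i\mathbb E_S[m_i]\,\mathrm{KL}(S_i\|S_i')\ge\mathrm{kl}\big(\Pr\nolimits_S[\mathcal E],\Pr\nolimits_{S'}[\mathcal E]\big).\tag{9}$$
Here $\mathrm{kl}$ is the binary relative entropy.

We move an average in one of two ways. In both, $f$ is the density of the absolutely continuous part of the new distribution with respect to the old one. Expectations are under the old one, so $\mathrm{KL}(\text{old}\|\text{new})\le\log\mathbb E[1/f]$.

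- **Tilting** by $t$, where $|t|\le v/2$, uses $f=1+t(X-\mu)/v$. The mean becomes $\mu+t$, the variance is at most $3v/2$, and $\mathbb E[1/f]\le1+2t^2/v$.
- **Mixing** in the point $0$ or $1$ with weight $s$ gives variance at most $v+s$, and $f\ge1-s$.

*Proof of (a).* We reverse an adjacent pair $p$ as follows.

- If $v_p\ge8\Delta_p$, tilt its member of larger variance toward the other by an amount in $(\Delta_p,2\Delta_p]$.
- Otherwise, mix $1$ into the lower member and $0$ into the upper one, with $s/(1-s)\in(\Delta_p,2\Delta_p]$.

Choose the amount so that no ties arise. In both cases each changed group has divergence at most $18/u_p$.

Suppose the algorithm returns the correct order of $S$ within $n$ samples with probability at least $1/2$. Truncate it at $n$ samples. By (9), the two groups of $p$ together receive at least
$$\frac{u_p}{18}\,\mathrm{kl}(1/2,\delta)\ge\frac{u_p}{108}\log\frac1\delta$$
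samples in expectation. Summing over $p$ gives
$$n\ge H\log(1/\delta)/432.\tag{10}$$
For any smaller $n$, the algorithm therefore exceeds $n$ samples with probability at least $1/2-\delta$. ∎

*Proof of (b).* Let $g_p=\log\min\{K,U/u_p\}$. The function $\varphi(u)=u\log\min\{K,1+H/u\}$ is nondecreasing, so
$$\Psi\le\sum_i\varphi(w_i)\le2\sum_p\varphi(u_p)\le2\sum_pu_p(g_p+\log3).$$
Hence some family $M$ of disjoint adjacent pairs satisfies
$$G:=\sum_{p\in M}u_pg_p\ge\Psi/4-U\log3.$$

*The inputs.* In each $p\in M$, designate a *mover*. If $v_p\ge8\Delta_p$, it is the member of larger variance. Otherwise it is the lower member if that member's average is at most $1/2$, and the upper member if not. Let $\mu$ be the mover's average. Transform the other member by $X\mapsto\mu+(X-\mu)/3$, which brings its average to distance $\Delta_p/3$ from $\mu$.

To *flip* $p$, shift the mover's average by $2\Delta_p/3$ toward and past the other member. If $v_p\ge8\Delta_p$, do this by tilting. Otherwise do it by mixing, where the choice of mover ensures $s\le\min\{2/3,4\Delta_p/3\}$. In both cases
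$$\mathbb E[1/f]\le e^{24/u_p}.\tag{11}$$
For $F\subseteq M$, let $S^F$ be the resulting input with exactly the pairs in $F$ flipped. Different sets $F$ give different orders.

Each pair stays within the interval between its original averages, so $\eta_i'\ge\eta_i/3$ for all $i$. A flipped mover has $\eta_i'=\Delta_p/3$, and hence $v_i'\le2v_i+4\eta_i'$. Every other group has $v_i'\le v_i$ and $\theta_i'\le3\theta_i$. If $|F|\le K$, then
$$\sum_{i:\,\theta_i'>0}(8K^3)^{-1/\theta_i'}\le\frac K{8K^3}+\sum_{i:\,\theta_i>0}(2K)^{-1/\theta_i}\le1.$$
So $S^F\in\mathcal N(S)$ whenever $|F|\le K$.

*A random input.* Put each $p\in M$ into $F$ independently, with probability
$$\pi_p=\tfrac1{16}\min\{1,Ku_p/U\},$$
and run the algorithm on $S^F$. For $p\in M\setminus F$, let $m_p$ be the number of samples drawn from its mover, and let $Z_p$ be the product of $f$ over those samples.

Fix $F$ and $p\notin F$. On the input $S^{F\cup\{p\}}$, the algorithm returns the order of $S^F$ with probability at least $\mathbb E_{S^F}[Z_p\mathbf 1_{\rm correct}]$. The prior probability of $F\cup\{p\}$ is at least $\pi_p$ times that of $F$. These errors are disjoint events for different $(F,p)$. Therefore
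$$\mathbb E\Big[\mathbf 1_{\rm correct}\sum_{p\in M\setminus F}\pi_pZ_p\Big]\le\delta\le\tfrac18.$$

By (11) and the maximal inequality for nonnegative supermartingales,
$$\log(1/Z_p)\le24m_p/u_p+E_p,$$
where $E_p\ge0$ satisfies $\Pr[E_p>z\mid F]\le e^{-z}$.

By correctness and Markov's inequality, the following events have probability at most $\frac18,\frac18,\frac18,\frac1{16},\frac1{16}$, respectively:

1. a wrong order is returned;
2. the correct order is returned and $\sum_{M\setminus F}\pi_pZ_p>1$;
3. $\sum_Fu_pg_p>G/2$;
4. $\sum_{M\setminus F}u_pE_p>16U$;
5. $|F|>K$.

With probability at least $1/2$, none of them occurs. Then $S^F\in\mathcal N(S)$, and the algorithm either runs forever or stops correctly. In the latter case, $\log(1/a)\ge-a$ gives
$$\log\frac1{Z_p}=g_p-\log16+\log\frac{u_p}{U\pi_pZ_p}\ge g_p-3-\frac{U\pi_pZ_p}{u_p}.$$
Multiply by $u_p$ and sum over $M\setminus F$. We obtain $24\sum_pm_p\ge G/2-20U$.

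So on some fixed input in $\mathcal N(S)$, the algorithm draws at least $\Psi/192-2H$ samples with probability at least $1/2$. The larger of this bound and the bound in (a) is $\Omega(\Phi)$. ∎

*Proof of (c).* This is Farrell's phenomenon [16], and we follow the disjoint-events argument of Chen and Li [2]. Let $S_1$ have variance $v$. Let input $j$ consist of $S_1$ and its tilt by $t_j=v2^{-j^2}$. For $j\ge2$ it has $\Lambda=O(vt_j^{-2}\log j)$. Put
$$a_j=\frac v{432t_j^2},\qquad b_j=\frac{v\log j}{16t_j^2}.$$

Suppose that, for all large $j$, the algorithm exceeds $b_j$ samples on input $j$ with probability below $1/4$. By (10) and correctness, it then stops in $(a_j,b_j]$ with probability at least $1/8$.

The divergence of the tilt from $S_1$ is at most their $\chi^2$ divergence, $t_j^2/v$. Apply (9) to the first $b_j$ samples, using $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. It shows that, when run on $(S_1,S_1)$, the algorithm stops in $(a_j,b_j]$ with probability at least $2^{-8}j^{-1/2}$. These ranges are disjoint for large $j$, and the probabilities have an infinite sum. This is a contradiction. ∎

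### 3.6 Discussion

**Known scale.** Start IVerify at a budget $T\approx C\,\Phi(S)$, for a large constant $C$, instead of at $T=2$. It remains $\delta$-correct. By Lemma 5, its first stage succeeds with probability at least $1-\delta$ on every input in $\mathcal N(S)$. With Theorem 4(b), the minimax sample complexity over $\mathcal N(S)$ is therefore $\Theta(\Phi(S))$, for every $S$. The term $\Lambda$ is the price of not knowing the scale.

**Gaps alone.** Since $w_i\le5/(4\eta_i^2)$, Theorem 2 improves (1) even with no assumption on the variances. It replaces $\log k$ by $\log\big(\eta_i^2\sum_j\eta_j^{-2}\big)$, and keeps the iterated logarithm only for the smallest gap. This is consistent with the lower-bound construction in [1], which is a worst-case family with equal gaps.

**Finite tables.** Suppose group $i$ has $n_i$ rows, of which $j$ have been read. With probability $j/n_i$ reuse a uniformly chosen old row, and otherwise read a new one. This simulates independent samples by sampling without replacement. So Theorems 1 and 2 hold in the model of [1], and no row is read twice. The lower bounds concern groups of unrestricted size, since small groups can be read in full.

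## 4 Related Work

**Ordering by sampling.** The problem and the bound (1) are from [1]. Katariya et al. [6] study the more general task of sorting arms into clusters of given sizes. Empirical Bernstein intervals were used for adaptive stopping by Mnih et al. [7], and for aggregate queries by Macke et al. [8]. These methods make the intervals of all groups valid simultaneously. For ranking from noisy comparisons, Ren et al. [9] prove a lower bound containing the entropy term $\min\{\sum_i\Delta_i^{-2}\log(1/x_i):\sum_ix_i\le1\}$, which is the analogue of $\sum_iw_i\log(H/w_i)$.

**Best-arm identification.** Lu et al. [5] obtained the costs $\sigma_i^2/\Delta_i^2+1/\Delta_i$, with an iterated logarithm for each arm. The gap-entropy conjecture of Chen and Li, developed further with Qiao [2], was settled by Aronow et al. [3] and by Yao et al. [4]. Their bounds have an entropy term and a single iterated logarithm. We borrow three ideas from this line of work: growing budgets, error shares proportional to cost, and the improbability of many simultaneous premature decisions. Those results concern a known common noise scale, and they have no analogue of $K$.

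**Verification and sampling rules.** Proposing an answer and checking it with fresh samples is Karnin's framework [10]. That the check needs no union bound is the intersection–union principle [11]. Sampling both members of an overlapping pair comes from LUCB [12], and the width $\log(T/N)$ comes from MOSS [13].

**Effective union bounds.** Feige et al. [14] showed that the logarithmic overhead for noisy threshold functions depends on the threshold and not only on the number of bits. Cohen and Kontorovich [15] control many Bernoulli means at a fixed sample size through $\sup_jp_j\log(j+1)$, which resembles $\log K$. In our problem the relevant quantity depends on unknown gaps and variances, and the stopping rule must be valid whatever its value.

## 5 Conclusions

Ordering $k$ averages does not require a union bound over all $k$ groups. Group $i$ needs only the factor $\log(\min\{K,H/w_i\}/\delta)$, and one algorithm attains this on all inputs, up to a single iterated-logarithm term.

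The part $H\log(1/\delta)$ is optimal input by input. The part $\Psi$ is optimal over the classes $\mathcal N(S)$, and we do not claim that it is necessary on each individual input. The constants are not tuned, and we report no experiments. Matching bounds that also account for small group sizes or a minimum visual resolution are left open.
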